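\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Fix}{{\rm Fix}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large\bf Iterates Of A Nonexpansive Mapping In Hilbert Space\\
Follow A Monotone Flow For All Time}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{.4cm}
\noindent{\bf Abstract:} The implicit midpoint rule and the period map both turn a dissipative
evolution equation into a nonexpansive mapping. We prove a converse. For every nonexpansive
self-mapping $S$ of a nonempty closed convex subset $K$ of a real Hilbert space, there is a continuous
nonexpansive semigroup $T$ on the same set $K$, with the same fixed points, such that
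$$\|S^nx-T(n)x\|\le C\|x-Sx\|\qquad\text{for all }x\in K,\ n\ge0,$$
where $C$ is an absolute constant. Thus the factor $\sqrt n$ in the nonlinear Chernoff estimate
disappears when $I-S$ is replaced by a suitable, possibly multivalued, maximal monotone generator.
The generator can also be chosen so that one implicit midpoint step reproduces $Sx$ up to
$\varepsilon\|x-Sx\|$, at the cost of replacing $C$ by $C\varepsilon^{-2}$. The estimate is optimal up
to the value of $C$, and it has no dimension-free analogue for the maximum norm. As applications in
Hilbert space, we obtain monotone modified equations, valid for all time, for the implicit midpoint
rule and the projection method with constant steps, and an approximate Floquet factorization for
periodic nonexpansive evolution systems.

\section{Introduction}

In what follows $H$ is a real Hilbert space and $K\subset H$ is nonempty, closed and convex. A mapping
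$S:K\to K$ is \emph{nonexpansive} if $\|Sx-Sy\|\le\|x-y\|$ on $K$, and $\Fix(S)$ is its fixed point
set, which may be empty. An operator $A\subset H\times H$ is \emph{monotone} if
$\langle v-w,x-y\rangle\ge0$ whenever $v\in Ax$ and $w\in Ay$. It is \emph{maximal monotone} if it
has no proper monotone extension. A \emph{nonexpansive semigroup} on $K$ is a family of nonexpansive
mappings $T(t):K\to K$, $t\ge0$, with $T(0)=I$, $T(t+s)=T(t)T(s)$ and continuous orbits. If $A$ is
maximal monotone, the equation
\begin{equation}\label{ode}
u'(t)+Au(t)\ni0
\end{equation}
generates such a semigroup $T_A$ on $\overline{D(A)}$. We call it the \emph{flow} of $A$.

The implicit midpoint rule for (\ref{ode}) with step $h>0$ is
\begin{equation}\label{imr}
\frac{x_{n+1}-x_n}{h}+A\Big(\frac{x_n+x_{n+1}}2\Big)\ni0 .
\end{equation}
Equivalently, $x_{n+1}=M_h^Ax_n$, where $M_h^A=2(I+\frac h2A)^{-1}-I$ is nonexpansive. Alghamdi
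{\it et al.} \cite{AASX} carried this rule over to fixed point problems in the form
\begin{equation}\label{alg}
x_{n+1}=\alpha_nx_n+(1-\alpha_n)S\Big(\frac{x_n+x_{n+1}}2\Big).
\end{equation}
Xu {\it et al.} \cite{XAS} combined it with Moudafi's viscosity method \cite{Mou}. Following Marino
and Xu \cite{MX}, Rizvi \cite{Riz} then considered
\begin{equation}\label{riz}
x_{n+1}=\alpha_n\gamma Q(x_n)+(I-\alpha_nB)S\Big(\frac{x_n+x_{n+1}}2\Big),
\end{equation}
with a contraction $Q$ and a strongly positive operator $B$. One application in \cite{Riz} rests on
Browder's observation \cite{Bro} that the period map of a periodic dissipative equation is nonexpansive.

These works pass from differential equations to nonexpansive mappings in two ways: by discretization,
and by sampling once per period. It is natural to ask whether the passage can be reversed.
\emph{Does the iteration of an arbitrary nonexpansive mapping follow an autonomous equation
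{\rm(\ref{ode})} on the same set, and for how long?}

An exact identity $S=T_A(1)$ is impossible already for $S=-I$ on the real line. It is easily achieved
on the larger phase space $L^2(0,1;K)$, by translating functions continued by the rule $w(s+1)=Sw(s)$,
but this gives no flow on $K$. On $K$ itself the classical answer is
\begin{equation}\label{cher}
\|S^nx-T(n)x\|\le\sqrt n\,\|x-Sx\|,
\end{equation}
where $T$ is the semigroup of $u'=Su-u$. This is due to Chernoff \cite{Che} for linear mappings and to
Miyadera and Oharu \cite{MO} for nonlinear ones; see also \cite[Chapter I]{Bre}. If $S=M_1^A$ with $A$
linear, the theory of rational approximation of semigroups gives the better growth $n^{1/3}$ on $D(A)$;
see Brenner and Thom\'ee \cite{BT} and, for the Hilbert space statement, Gomilko and Tomilov
\cite[Theorem 1.3]{GT}. Both bounds grow with $n$. The usual comparisons of discrete and continuous
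trajectories on the whole half-line require square summable steps; see the survey of Peypouquet and
Sorin \cite{PS}. Averaging and backward error analysis \cite{Nei,BG,HLW} construct modified equations
of much higher accuracy, but for analytic mappings close to the identity and, without further stability
assumptions, on finite time intervals.

In this paper we show that a single flow works for all time. For every nonexpansive $S:K\to K$ there is
a maximal monotone operator $A$ with $\overline{D(A)}=K$ and $A^{-1}0=\Fix(S)$ such that
\begin{equation}\label{main}
\|T_A(t)x-S^{\lfloor t\rfloor}x\|\le C\|x-Sx\|,\qquad x\in K,\ t\ge0,
\end{equation}
with an absolute constant $C$. We do not assume smoothness, compactness, asymptotic regularity or the
existence of a fixed point. We know of no earlier bound independent of time in this generality. The
proof is not constructive, and $A$ may be multivalued.

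The proof averages each orbit against a positive kernel whose Fourier transform has compact support.
The Euler--Maclaurin formula then converts nonexpansivity into a differential inequality with no
truncation error. The main difficulty is that orbits cannot be continued backwards. We overcome it by
an inequality for convex combinations of averaged orbits, followed by a separation argument. Two
ideas are borrowed. Comparing trajectories at independent times with a weight is the doubling of
variables of Kruzhkov and Kuznetsov \cite{Kuz}. Monotonicity up to additive errors comes from the
theory of enlargements of monotone operators \cite{BIS,Sva}.

\section{Preliminaries}

The letter $C$ denotes positive absolute constants, which may change from line to line. All convex
combinations are finite. We write $J^A_\lambda=(I+\lambda A)^{-1}$.

\begin{lemma}\label{l1}{\rm\cite[Chapters II and III]{Bre}} In any real Hilbert space the following hold.
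\begin{enumerate}
\item[(i)] A monotone operator $A$ is maximal if and only if $I+A$ is onto. In that case $J_\lambda^A$
and $2J_\lambda^A-I$ are everywhere defined and nonexpansive for all $\lambda>0$.
\item[(ii)] A nonempty monotone operator whose domain lies in a closed convex set has a maximal
monotone extension whose domain lies in the same set.
\item[(iii)] If $A$ is maximal monotone and $y_0\in D(A)$, then $y(t)=T_A(t)y_0$ is Lipschitz
continuous and $-y'(t)\in Ay(t)$ for almost every $t>0$.
\end{enumerate}
\end{lemma}

The next lemma places an almost monotone family in the enlargement, in the sense of \cite{BIS}, of a
maximal monotone operator.

\begin{lemma}\label{l2}
Let $U_i\in K$, $W_i\in H$ and $\delta_i\ge0$, for $i$ in a nonempty set $\mathcal I$, satisfy
$$\langle W_i-W_j,U_i-U_j\rangle\ge-\delta_i-\delta_j,\qquad i,j\in\mathcal I.$$
Then there is a maximal monotone operator $A$ in $H$ with $D(A)\subset K$ such that
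$$\langle W_i-v,U_i-y\rangle\ge-\delta_i\qquad\text{whenever }i\in\mathcal I\text{ and }v\in Ay.$$
\end{lemma}

\begin{proof}
Let $(e_i)$ be the standard basis of $\ell^2(\mathcal I)$. The pairs
$\big((U_i,\sqrt{\delta_i}e_i),(W_i,\sqrt{\delta_i}e_i)\big)$ form a monotone operator in
$H\oplus\ell^2(\mathcal I)$. By Lemma \ref{l1}(ii) it has a maximal monotone extension $\tilde A$ with
domain in $K\times\ell^2(\mathcal I)$. Declare that $v\in Ay$ if $(v,-\xi)\in\tilde A(y,\xi)$ for some
$\xi$. For two such pairs, $\langle v-v',y-y'\rangle\ge\|\xi-\xi'\|^2$, so $A$ is monotone. Every point
$(z,0)$ lies in the range of $I+\tilde A$, so $I+A$ is onto and $A$ is maximal. Finally, the
monotonicity of $\tilde A$ gives $\langle W_i-v,U_i-y\rangle+\delta_i-\|\xi\|^2\ge0$.
\end{proof}

The following is a form of the Mazur--Orlicz theorem.

\begin{lemma}\label{l3}
Let $(d_j,c_j)$ be a family in $H\times\R$ and let $r\ge0$. Suppose that
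$\sum\mu_jc_j\le r\|\sum\mu_jd_j\|$ for every convex combination. Then there is $p\in H$ with
$\|p\|\le r$ and $c_j\le\langle p,d_j\rangle$ for all $j$.
\end{lemma}

\begin{proof}
For a finite subfamily, the minimax theorem gives
$$\max_{\|p\|\le r}\min_\mu\sum\mu_j(\langle p,d_j\rangle-c_j)
=\min_\mu\Big(r\Big\|\sum\mu_jd_j\Big\|-\sum\mu_jc_j\Big)\ge0.$$
The general case follows from the weak compactness of the ball.
\end{proof}

\begin{lemma}\label{l4}
For each $\sigma\in(0,1]$ there is a smooth positive probability density $k$ on $\R$ such that
\begin{equation}\label{ker}
|k^{(m)}(t)|\le\sigma^mk(t)\quad(m\ge0,\ t\in\R),\qquad\int t^2k(t)\,dt\le C\sigma^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a nonzero Schwartz function $\phi\ge0$ whose Fourier transform has compact support, for example
the square of the Fourier transform of a real even test function. There is a Schwartz function $\chi$
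with $\phi'=\chi*\phi$. Let $k_0$ be the multiple of $\phi*(1+|\cdot|)^{-4}$ with integral one. It is
smooth and positive, has a finite second moment, and satisfies $k_0(t-s)\le(1+|s|)^4k_0(t)$. Since
$k_0^{(m+1)}=\chi*k_0^{(m)}$, induction gives $|k_0^{(m)}|\le c^mk_0$ with
$c=\int|\chi(s)|(1+|s|)^4ds$. Take $k(t)=(\sigma/c)k_0(\sigma t/c)$.
\end{proof}

We call a real or $H$-valued function on $\R$ \emph{entire} if it is everywhere the sum of its Taylor
series at $0$. For such a function and $\lambda>0$ put
$$[\phi]_\lambda=\sup_{l\ge0}\lambda^{-l}\|\phi^{(l)}(0)\|.$$
This quantity is nonincreasing in $\lambda$. The formulas of Taylor and Leibniz give
\begin{equation}\label{rules}
[\phi']_\lambda\le\lambda[\phi]_\lambda,\qquad[\phi(\cdot+1)]_\lambda\le e^\lambda[\phi]_\lambda,\qquad
[\langle\phi,\psi\rangle]_{\lambda+\lambda'}\le[\phi]_\lambda[\psi]_{\lambda'}.
\end{equation}
Write $\zeta/(e^\zeta-1)=\sum_{l\ge0}b_l\zeta^l$, so that $b_0=1$, $b_1=-\frac12$ and $|b_l|\le1$.
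Define the Euler--Maclaurin functional by $\Lambda\phi=\sum_{l\ge0}b_l\phi^{(l)}(0)$.

\begin{lemma}\label{l5}
Let $\phi$ be a real entire function with $[\phi]_\lambda<\infty$, where $\lambda\le\frac12$. Then
\begin{equation}\label{EM}
\Lambda\big(\phi(\cdot+1)-\phi\big)=\phi'(0),
\end{equation}
and
\begin{equation}\label{EMb}
|\Lambda\phi|\le2[\phi]_\lambda,\quad|\Lambda\phi-\phi(0)|\le2\lambda[\phi]_\lambda,\quad
|\Lambda\phi-\phi(0)+\tfrac12\phi'(0)|\le2\lambda^2[\phi]_\lambda.
\end{equation}
\end{lemma}

\begin{proof}
The left side of (\ref{EM}) is the absolutely convergent sum
$\sum_{l\ge0}\sum_{m\ge1}b_l\phi^{(l+m)}(0)/m!$. It equals $\phi'(0)$ because
$(\sum b_l\zeta^l)(e^\zeta-1)=\zeta$. The bounds (\ref{EMb}) follow by summing geometric series.
\end{proof}

\section{A Monotone Flow For Every Nonexpansive Mapping}

We now state and prove the main result.

\begin{theorem}\label{T1}
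There is an absolute constant $C$ with the following property. Let $K$ be a nonempty closed convex
subset of a real Hilbert space $H$, let $S:K\to K$ be nonexpansive, and let $0<\varepsilon<1$. Then there
is a maximal monotone operator $A$ in $H$ such that
\begin{enumerate}
\item[(i)] $\overline{D(A)}=K$ and $A^{-1}0=\Fix(S)$;
\item[(ii)] $\|T_A(t)x-S^{\lfloor t\rfloor}x\|\le C\varepsilon^{-2}\|x-Sx\|$ for all $x\in K$ and $t\ge0$;
\item[(iii)] $\|M_1^Ax-Sx\|\le\varepsilon\|x-Sx\|$ for all $x\in K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $0<\sigma\le\frac18$, to be chosen at the end, and take $k$ from Lemma \ref{l4}. No constant $C$
below depends on $\sigma$. Put $\rho_x=\|x-Sx\|$.

\medskip\noindent{\bf Step 1. Averaged orbits.}
For $x\in K$ let $X_x(s)=S^{\lfloor s\rfloor}x$ if $s\ge0$, and $X_x(s)=x$ if $s<0$. Then
\begin{equation}\label{orb}
SX_x(s)=X_x(s+1)-{\bf1}_{\{s<0\}}(x-Sx),\qquad\|X_x(s)-X_x(s')\|\le(|s-s'|+1)\rho_x.
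\end{equation}
Define
$$u_x=k*X_x,\qquad\theta(t)=\int_t^\infty k(s)\,ds,\qquad f_x(t)=\theta(t)(x-Sx).$$
By (\ref{orb}), $k*(SX_x)=u_x(\cdot+1)-f_x$. For $x,y\in K$ set
\begin{align*}
D_{xy}(s,s')&=\|X_x(s)-X_y(s')\|^2-\|SX_x(s)-SX_y(s')\|^2,\\
G_{xy}(t,t')&=\frac12\iint k(t-s)k(t'-s')D_{xy}(s,s')\,ds\,ds'.
\end{align*}
By (\ref{ker}) and (\ref{orb}), these integrals converge and can be differentiated under the integral
sign. Nonexpansivity gives $D_{xy}\ge0$. Hence (\ref{ker}) yields
\begin{equation}\label{Gder}
|\partial_1^l\partial_2^mG_{xy}|\le\sigma^{l+m}G_{xy}.
\end{equation}
Similarly, $|\theta^{(m)}|\le\sigma^m\theta$ and $\|u_x^{(m)}\|\le\sigma^m\,k*\|X_x\|$. These bounds
show that the functions to which we apply $\Lambda$ and $[\,\cdot\,]_\lambda$ below are entire.
Expanding the squares, we find
\begin{equation}\label{Gexp}
\begin{split}
G_{xy}(t,t')={}&q_x(t)+q_y(t')-\langle u_x(t),u_y(t')\rangle\\
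&+\langle u_x(t+1)-f_x(t),\,u_y(t'+1)-f_y(t')\rangle,
\end{split}
\end{equation}
where $q_x=\frac12k*(\|X_x\|^2-\|SX_x\|^2)$.

We claim that
\begin{equation}\label{int}
\sup_t\|u_x(t)-X_x(t)\|\le\frac{C\rho_x}\sigma,\qquad\int_0^\infty\theta(t)\,dt\le\frac C\sigma,\qquad
\int_0^\infty G_{xx}(t,t)\,dt\le\frac{C\rho_x^2}{\sigma^2}.
\end{equation}
The first two bounds follow from (\ref{orb}) and $\int|s|k(s)\,ds\le C/\sigma$. For the third, fix
$r,r'\in\R$ and put
$$\ell=|r-r'|+1,\qquad d(t)=\|X_x(t-r)-X_x(t-r')\|\le\ell\rho_x.$$
By (\ref{orb}), $\|SX_x(t-r)-SX_x(t-r')\|$ equals $d(t+1)$ unless $t$ lies between $r$ and $r'$. In the
latter case it differs from $d(t+1)$ by at most $\rho_x$. Therefore, for every $t_1>0$,
$$\int_0^{t_1}D_{xx}(t-r,t-r')\,dt\le\int_0^{t_1}\big(d(t)^2-d(t+1)^2\big)dt+2\ell|r-r'|\rho_x^2
\le3\ell^2\rho_x^2.$$
Integration against $k(r)k(r')$ proves the third bound.

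For each fixed $r$ we have $X_x(t-r)=x$ when $t$ is sufficiently negative. Moreover,
$\|X_x(t-r)-x\|\le|r|\rho_x$ for $t\le0$, and $D_{xx}(t-r,t-r')\le\ell^2\rho_x^2$. Dominated convergence
gives
\begin{equation}\label{lim}
u_x(t)\to x,\quad u_x'(t)\to0,\quad f_x(t)\to x-Sx,\quad G_{xx}(t,t)\to0\qquad(t\to-\infty).
\end{equation}

Let $\mathcal I=K\times\R\times\{0,1\}$. For $i=(x,t,\kappa_i)$ and $j=(y,t',\kappa_j)$ write
$$u_i(\tau)=u_x(t+\tau),\qquad f_i(\tau)=f_x(t+\tau),\qquad
G_{ij}(\tau,\tau')=G_{xy}(t+\tau,t'+\tau'),$$
$$\eta_i=\|f_i(0)\|=\theta(t)\rho_x,\qquad g_{ij}=g_{ji}=G_{ij}(0,0)\ge0.$$
The label $\kappa_i$ is not used until Step 3. For a function $G$ of two variables put
$G^{[m]}(\tau)=(\partial_1^m\partial_2^mG)(\tau,\tau)$. The derivative bounds above give
\begin{equation}\label{semi}
[u_i]_\sigma<\infty,\qquad[f_i]_\sigma\le\eta_i,\qquad[G_{ij}^{[m]}]_{2\sigma}\le\sigma^{2m}g_{ij}.
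\end{equation}
Since $4\sigma\le\frac12$, it follows from (\ref{EMb}) that
\begin{equation}\label{pos}
\tfrac12g_{ij}\le\Lambda G_{ij}^{[0]}\le\tfrac32g_{ij}.
\end{equation}

\medskip\noindent{\bf Step 2. An inequality for convex combinations.}
Fix $i\in\mathcal I$ and convex weights $(\mu_j)$ on $\mathcal I$. Put
$$z=u_i-\sum\mu_ju_j,\qquad f=f_i-\sum\mu_jf_j,$$
$$\eta=\eta_i+\sum\mu_j\eta_j,\qquad N=\sum\mu_jg_{ij},\qquad Z=[z]_{2\sigma}<\infty.$$
We show that
\begin{equation}\label{key}
\sigma Z\le C\big(\sigma\|z(0)\|+\sqrt{\sigma N}+\eta\big).
\end{equation}
Let
$$\Gamma=G_{ii}+\sum_{j,l}\mu_j\mu_lG_{jl}-\sum_j\mu_j(G_{ij}+G_{ji}),\qquad
P=g_{ii}+\sum_{j,l}\mu_j\mu_lg_{jl}.$$
When (\ref{Gexp}) is inserted in $\Gamma$, the terms containing $q$ cancel and leave
$$\Gamma(\tau,\tau')=\langle z(\tau+1)-f(\tau),z(\tau'+1)-f(\tau')\rangle-\langle z(\tau),z(\tau')\rangle.$$
Hence the functions $\phi_m=\|z^{(m)}\|^2$ satisfy
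\begin{equation}\label{diff}
\phi_m(\cdot+1)-\phi_m=\Gamma^{[m]}+R_m,\qquad
R_m=2\langle z^{(m)}(\cdot+1),f^{(m)}\rangle-\|f^{(m)}\|^2.
\end{equation}
By (\ref{rules}) and (\ref{semi}),
\begin{equation}\label{GR}
[\Gamma^{[m]}]_{2\sigma}\le\sigma^{2m}(P+2N),\qquad[R_m]_{3\sigma}\le3(2\sigma^2)^m\eta(Z+\eta).
\end{equation}
Apply $\Lambda$ to (\ref{diff}) with $m=0$. By (\ref{EM}),
\begin{equation}\label{m0}
2\langle z(0),z'(0)\rangle=\Lambda\Gamma^{[0]}+\Lambda R_0.
\end{equation}
The left side is at most $4\sigma\|z(0)\|Z$. On the right, $\Lambda\Gamma^{[0]}\ge\frac12P-3N$ by
(\ref{pos}), and $|\Lambda R_0|\le6\eta(Z+\eta)$. Consequently
$$P\le12E,\qquad\text{where }E=\sigma\|z(0)\|Z+N+\eta(Z+\eta).$$
Next, differentiate (\ref{diff}) once and apply $\Lambda$. Lemma \ref{l5}, (\ref{rules}) and
(\ref{GR}) give
$$|\phi_m''(0)|\le C\sigma(2\sigma^2)^mE,\qquad m\ge0.$$
Put $a_m=(2\sigma)^{-m}\|z^{(m)}(0)\|$, so that $Z=\sup_ma_m$. We have
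$$\phi_m''(0)=2\|z^{(m+1)}(0)\|^2+2\langle z^{(m)}(0),z^{(m+2)}(0)\rangle
\ge(2\sigma)^{2m+2}\big(2a_{m+1}^2-a_m^2-a_{m+2}^2\big).$$
It follows that
$$(a_{m+1}^2-a_m^2)-(a_{m+2}^2-a_{m+1}^2)\le C2^{-m}E/\sigma.$$
Since $a_m\le2^{-m}[z]_\sigma\to0$, summation from $m$ to infinity gives
$a_{m+1}^2-a_m^2\le C2^{-m}E/\sigma$. A second summation gives $Z^2\le\|z(0)\|^2+CE/\sigma$, that is,
$$(\sigma Z)^2\le\sigma^2\|z(0)\|^2+C\big(\sigma\|z(0)\|+\eta\big)\sigma Z+C\sigma N+C\sigma\eta^2.$$
This quadratic inequality implies (\ref{key}).

\medskip\noindent{\bf Step 3. Correction of the velocities.}
For $i\in\mathcal I$ define
$$U_i=u_i(0)-\frac{1-\kappa_i}2f_i(0),\qquad V_i=f_i(0)-u_i'(0),\qquad
\delta_i=g_{ii}+\Big(\sigma+\frac{\kappa_i}\sigma\Big)\eta_i^2.$$
If $i=(x,t,1)$, then $U_i$ is an average of $X_x$. If $i=(x,t,0)$, it is the same average with the
values on the negative half-line replaced by the midpoint $\frac12(x+Sx)$. In both cases $U_i\in K$.

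For $i,j\in\mathcal I$ and $z=u_i-u_j$, set
\begin{equation}\label{L}
L_{ij}=\Lambda\langle z(\cdot+1),f_i\rangle-\langle z(0)+\tfrac12z'(0),f_i(0)\rangle
-\frac{\kappa_i}2\langle V_i-V_j,f_i(0)\rangle.
\end{equation}
We claim that there are vectors $p_i\in H$ such that, for all $i,j\in\mathcal I$,
\begin{equation}\label{p}
\|p_i\|\le C\sigma\eta_i,\qquad
L_{ij}\le\langle p_i,U_i-U_j\rangle+\tfrac14g_{ij}+C(\delta_i+\delta_j).
\end{equation}

Fix $i$ and convex weights $(\mu_j)$, and return to the notation of Step 2. Then $\sum\mu_jL_{ij}$ is
the right side of (\ref{L}), with $z=u_i-\sum\mu_ju_j$ and with $f(0)-z'(0)$ in place of $V_i-V_j$. The
function $\psi=\langle z(\cdot+1),f_i\rangle$ satisfies $[\psi]_{3\sigma}\le2Z\eta_i$. By (\ref{EMb}),
$\Lambda\psi$ differs by at most $C\sigma^2Z\eta_i$ from
$$\psi(0)-\tfrac12\psi'(0)=\langle z(1)-\tfrac12z'(1),f_i(0)\rangle-\tfrac12\langle z(1),f_i'(0)\rangle.$$
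Taylor's formula gives
$$\|z(1)-\tfrac12z'(1)-z(0)-\tfrac12z'(0)\|\le C\sigma^2Z,\qquad\|z(1)\|\le\|z(0)\|+C\sigma Z.$$
Also $\|f_i'(0)\|\le\sigma\eta_i$ and $\|f(0)-z'(0)\|\le\eta+2\sigma Z$. Writing
$\nu_i=\sigma+\kappa_i\le2$, we obtain
$$\sum\mu_jL_{ij}\le C\eta_i\big(\sigma\|z(0)\|+\nu_i(\sigma Z+\eta)\big).$$
Now use (\ref{key}) and $\|z(0)\|\le\|\sum\mu_j(U_i-U_j)\|+\frac12\eta$. This gives
$$\sum\mu_jL_{ij}\le C\sigma\eta_i\Big\|\sum\mu_j(U_i-U_j)\Big\|
+C\nu_i\eta_i\big(\sqrt{\sigma N}+\eta\big).$$
By Young's inequality, $C\nu_i\eta_i\sqrt{\sigma N}\le\frac14N+C\sigma\eta_i^2$. For every $j$,
including $j=i$, we also have
$$\nu_i\eta_i\eta_j\le\frac{\nu_i^2}{2\sigma}\eta_i^2+\frac\sigma2\eta_j^2\le\delta_i+\delta_j.$$
Therefore
$$\sum\mu_j\Big(L_{ij}-\tfrac14g_{ij}-C(\delta_i+\delta_j)\Big)
\le C\sigma\eta_i\Big\|\sum\mu_j(U_i-U_j)\Big\|.$$
The weights were arbitrary, so Lemma \ref{l3} gives (\ref{p}).

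\medskip\noindent{\bf Step 4. Construction of $A$.}
Fix $i,j\in\mathcal I$ and use the notation of Step 2 with $\mu_j=1$. Thus $z=u_i-u_j$, $f=f_i-f_j$ and
$\Gamma^{[0]}=G_{ii}^{[0]}+G_{jj}^{[0]}-2G_{ij}^{[0]}$. With
$w=\frac12(\kappa_if_i(0)-\kappa_jf_j(0))$, the definitions give
\begin{gather*}
U_i-U_j=z(0)-\tfrac12f(0)+w,\qquad V_i-V_j=f(0)-z'(0),\\
L_{ij}+L_{ji}=\Lambda\langle z(\cdot+1),f\rangle-\langle z(0)+\tfrac12z'(0),f(0)\rangle
-\langle V_i-V_j,w\rangle.
\end{gather*}
Combining these formulas with (\ref{m0}), we get
\begin{align*}
\langle V_i-V_j,U_i-U_j\rangle+L_{ij}+L_{ji}
&=-\langle z(0),z'(0)\rangle+\Lambda\langle z(\cdot+1),f\rangle-\tfrac12\|f(0)\|^2\\
&=-\tfrac12\Lambda\Gamma^{[0]}+\tfrac12\big(\Lambda\|f\|^2-\|f(0)\|^2\big)\\
&\ge\tfrac12g_{ij}-\tfrac34(g_{ii}+g_{jj})-2\sigma(\eta_i+\eta_j)^2.
\end{align*}
The last line uses (\ref{pos}), (\ref{EMb}) and $[\|f\|^2]_{2\sigma}\le(\eta_i+\eta_j)^2$. Estimate
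$L_{ij}$ and $L_{ji}$ by (\ref{p}). The terms $g_{ij}$ cancel, and we are left with
$$\langle(V_i+p_i)-(V_j+p_j),U_i-U_j\rangle\ge-C(\delta_i+\delta_j).$$
By Lemma \ref{l2} there is a maximal monotone operator $A$ with $D(A)\subset K$ and
\begin{equation}\label{rel}
\langle V_i+p_i-v,U_i-y\rangle\ge-C\delta_i\qquad\text{whenever }i\in\mathcal I\text{ and }v\in Ay.
\end{equation}

\medskip\noindent{\bf Step 5. Properties of $A$.}
First take $y=J_\lambda^AU_i$ and $v=(U_i-y)/\lambda$ in (\ref{rel}). Then
$$\|U_i-y\|^2\le\lambda\big(\|V_i+p_i\|\,\|U_i-y\|+C\delta_i\big).$$
Letting $\lambda\to0$ shows that $U_i\in\overline{D(A)}$. For $i=(x,t,1)$ we have $U_i=u_x(t)$, which
tends to $x$ as $t\to-\infty$. Hence $\overline{D(A)}=K$.

Next let $x\in K$, $y_0\in D(A)$ and $y(t)=T_A(t)y_0$. For almost every $t>0$ we may use (\ref{rel})
with $i=(x,t,1)$, $y=y(t)$ and $v=-y'(t)$. Since $\|f_i(0)+p_i\|\le C\theta(t)\rho_x$ and
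$\theta\le1$, we obtain
$$\frac12\frac d{dt}\|u_x(t)-y(t)\|^2\le C\theta(t)\rho_x\|u_x(t)-y(t)\|+CG_{xx}(t,t)
+\frac C\sigma\theta(t)\rho_x^2.$$
The vectors $p_i$ no longer appear, so their measurability in $t$ is not needed. Let $\Delta$ be the
maximum of $\|u_x-y\|$ on an interval $[0,t_1]$. Integration and (\ref{int}) give
$$\Delta^2\le\|u_x(0)-y_0\|^2+\frac{C\rho_x}\sigma\Delta+\frac{C\rho_x^2}{\sigma^2},$$
so $\Delta\le\|u_x(0)-y_0\|+C\rho_x/\sigma$. This bound does not depend on $t_1$. Let $y_0\to x$ and use
the first estimate in (\ref{int}) at times $0$ and $t$. We arrive at
\begin{equation}\label{track}
\|T_A(t)x-S^{\lfloor t\rfloor}x\|\le C\rho_x/\sigma,\qquad t\ge0.
\end{equation}

Finally, put $\bar x=\frac12(x+Sx)$, $y=J_{1/2}^Ax$ and $v=2(x-y)\in Ay$. Use (\ref{rel}) with
$i=(x,t,0)$ and let $t\to-\infty$. By (\ref{lim}), $U_i\to\bar x$, $V_i\to2(x-\bar x)$ and
$\delta_i\to\sigma\rho_x^2$, while $\|p_i\|\le C\sigma\rho_x$. Therefore
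$$2\|\bar x-y\|^2\le C\sigma\rho_x\|\bar x-y\|+C\sigma\rho_x^2.$$
Since $M_1^Ax-Sx=2(y-\bar x)$, there is an absolute constant $C_0\ge3$ with
$$\|M_1^Ax-Sx\|\le C_0\sqrt\sigma\,\rho_x.$$
Choose $\sigma=(\varepsilon/C_0)^2\le\frac18$. Then (iii) holds, and (\ref{track}) gives (ii). By (iii),
$$(1-\varepsilon)\|x-Sx\|\le\|x-M_1^Ax\|\le(1+\varepsilon)\|x-Sx\|,\qquad x\in K.$$
The zeros of $A$ lie in $K$ and are exactly the fixed points of $M_1^A$. Hence $A^{-1}0=\Fix(S)$, which
finishes the proof of (i).
\end{proof}

The choice $\varepsilon=\frac12$ gives (\ref{main}). The schemes (\ref{alg}) and (\ref{riz}) are covered
when their parameters are constant, and the constant in the estimate does not depend on these parameters.

\begin{corollary}\label{c1}
Let $S:K\to K$ be nonexpansive and let $\alpha_n\equiv\beta\in[0,1)$. There is a maximal monotone
operator $A$ with $\overline{D(A)}=K$ and $A^{-1}0=\Fix(S)$ such that every sequence in $K$ generated by
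{\rm(\ref{alg})} satisfies
\begin{equation}\label{cor}
\|x_n-T_A(n)x_0\|\le C\|x_1-x_0\|,\qquad n\ge0.
\end{equation}
\end{corollary}

\begin{proof}
By Banach's contraction principle, (\ref{alg}) defines a mapping $x_n\mapsto x_{n+1}$ of $K$ into
itself. Its fixed point set is $\Fix(S)$. If two points at distance $d$ have images at distance $d'$,
then $d'\le\beta d+\frac12(1-\beta)(d+d')$, so $d'\le d$. Apply Theorem \ref{T1} to this mapping.
\end{proof}

\begin{corollary}\label{c2}
Let $S:H\to H$ be nonexpansive and let $Q:H\to H$ be a contraction with constant $\alpha$. Let $B$ be
bounded, linear and self-adjoint with $B\ge\bar\gamma I$, and suppose that
$0<\gamma\alpha\le\bar\gamma$ and $\alpha_n\equiv\beta\in(0,\|B\|^{-1}]$. There is a densely defined
maximal monotone operator $A$ such that every sequence generated by {\rm(\ref{riz})} satisfies
{\rm(\ref{cor})}.
\end{corollary}

\begin{proof}
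We have $\|I-\beta B\|\le1-\beta\bar\gamma$. The preceding argument applies, now with
$d'\le\beta\gamma\alpha d+\frac12(1-\beta\bar\gamma)(d+d')$, which again gives $d'\le d$.
\end{proof}

\begin{remark}
\emph{The estimate {\rm(\ref{main})} is optimal up to the value of $C$.} Let $S=-I$ on $\R$, and suppose
that a nonexpansive semigroup $T$ satisfies (\ref{main}). Then $0$ is stationary, and the continuous
orbit of $1$ cannot cross it. Hence $|T(1)1-S1|\ge1=\frac12|1-S1|$, so $C\ge\frac12$.
\end{remark}

\begin{remark}
\emph{Neither of the two obvious generators works.} Let $S$ be multiplication by $e^{{\rm i}\varphi}$ on
$\mathbb C=\R^2$, with $0<\varphi\le1$. Then $\|x-Sx\|\le\varphi\|x\|$. At time $n$, the flow of $I-S$
multiplies norms by $e^{-n(1-\cos\varphi)}$. For $\varphi=n^{-1/2}$ its error is therefore at least a
constant multiple of $\sqrt n\|x-Sx\|$. The only $A$ with $M_1^A=S$ is multiplication by
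$-2{\rm i}\tan(\varphi/2)$. Its flow has phase error $n(2\tan(\varphi/2)-\varphi)$ at time $n$. For
$\varphi=n^{-1/3}$ this tends to $\frac1{12}$, so the error is of order $n^{1/3}\|x-Sx\|$. For the
orthogonal sum of these rotations, (iii) with $\varepsilon=0$ is thus incompatible with (\ref{main}) for
any finite constant.
\end{remark}

\begin{remark}
\emph{There is no dimension-free analogue for the maximum norm.} Give $\R^{2m}$ this norm and let $S$ be
the cyclic shift. By \cite{Nus}, there is an integer $q\ge1$, depending only on $m$, such that
$(F^{qn}x)_n$ converges whenever $F$ is a nonexpansive self-mapping of a compact subset of this space
containing $x$. Suppose that a nonexpansive semigroup $T$ on $\R^{2m}$ satisfies (\ref{main}). It fixes
$0$, so it preserves closed balls about $0$. Taking $F=T(1/q)$, we see that $T(n)x$ converges for every
$x$. Choose $x$ with coordinates $\min\{j,2m-j\}$, $0\le j<2m$. Then $\|x-Sx\|=1$ and $\|x-S^mx\|=m$,
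and the orbit $(S^nx)$ visits both $x$ and $S^mx$ infinitely often. Hence $C\ge m/2$.
\end{remark}

\section{Applications}

\subsection{A modified equation for the implicit midpoint rule}

In general the implicit midpoint rule does not stay close to the equation that it discretizes. For
$u'+{\rm i}u=0$ it makes a phase error $h-2\arctan(h/2)$ at each step. The supremum of its error over all
steps is therefore at least $\|x_0\|$, however small $h\in(0,1]$ is. The next theorem shows that the
rule does stay close to another monotone equation with the same equilibria.

\begin{theorem}\label{T2}
Let $F$ be maximal monotone in $H$, let $h>0$ and let $0<\varepsilon<1$. There is a densely defined
maximal monotone operator $\tilde F$ with $\tilde F^{-1}0=F^{-1}0$ that has the following property. For
all $x_0\in D(F)$ and $v\in Fx_0$, the implicit midpoint iterates $x_{n+1}=M_h^Fx_n$ satisfy
$$\sup_{n\ge0}\|x_n-T_{\tilde F}(nh)x_0\|\le C\varepsilon^{-2}h\|v\|,\qquad
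\|M_h^{\tilde F}x_0-M_h^Fx_0\|\le\varepsilon h\|v\|.$$
\end{theorem}

\begin{proof}
Apply Theorem \ref{T1} to $S=M_h^F$ on $K=H$ and put $\tilde F=h^{-1}A$. Then $T_{\tilde F}(nh)=T_A(n)$
and $M_h^{\tilde F}=M_1^A$. Since $x_0=J^F_{h/2}(x_0+\frac h2v)$, we have
$\|x_0-Sx_0\|=2\|x_0-J_{h/2}^Fx_0\|\le h\|v\|$.
\end{proof}

\subsection{Variational inequalities}

Let $F:K\to H$ be $\mu$-inverse strongly monotone, that is,
$\langle Fx-Fy,x-y\rangle\ge\mu\|Fx-Fy\|^2$ with $\mu>0$. Consider the problem of finding $x^*\in K$ with
\begin{equation}\label{vi}
\langle Fx^*,x-x^*\rangle\ge0,\qquad x\in K,
\end{equation}
and let $P_K$ be the metric projection. The following result does not require (\ref{vi}) to be solvable.

\begin{theorem}\label{T3}
Let $0<\lambda\le2\mu$. There is a nonexpansive semigroup $T$ on $K$, whose stationary points are exactly
the solutions of {\rm(\ref{vi})}, such that the iterates $x_{n+1}=P_K(x_n-\lambda Fx_n)$ satisfy
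$$\sup_{n\ge0}\|x_n-T(n\lambda)x_0\|\le C\lambda\|Fx_0\|,\qquad x_0\in K.$$
\end{theorem}

\begin{proof}
The mapping $S=P_K(I-\lambda F)$ is nonexpansive, its fixed points are the solutions of (\ref{vi}), and
$\|x-Sx\|\le\lambda\|Fx\|$ on $K$. Apply Theorem \ref{T1} with $\varepsilon=\frac12$ and put
$T(t)=T_A(t/\lambda)$.
\end{proof}

\subsection{Periodic evolution equations}

Let $\mathcal U(t,s):K\to K$, $t\ge s\ge0$, be nonexpansive mappings such that, for some $\omega>0$,
\begin{equation}\label{ev}
\mathcal U(s,s)=I,\qquad\mathcal U(t,s)\,\mathcal U(s,r)=\mathcal U(t,r),\qquad
\mathcal U(t+\omega,s+\omega)=\mathcal U(t,s).
\end{equation}
The solution operators of the periodic dissipative equations $u'+A(t)u=f(t,u)$ considered in
\cite{Bro,Riz} form such a family. For linear systems in $\mathbb C^d$, Floquet's theorem writes
$\mathcal U(t,0)$ as a periodic factor times an autonomous flow. In the nonlinear setting (\ref{ev}), such
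a factorization holds for all time up to a multiple of the displacement over the first period. As the
periodic factor we take the nonexpansive mappings
$$\Pi(t)=\mathcal U(t-\omega\lfloor t/\omega\rfloor,0).$$
They need not be invertible, or continuous in $t$ at the multiples of $\omega$.

\begin{theorem}\label{T4}
Let $\mathcal U$ be as above. There is a maximal monotone operator $\bar A$, independent of time, with
$\overline{D(\bar A)}=K$, whose zeros are exactly the initial values of the $\omega$-periodic
trajectories, and such that every trajectory $u(t)=\mathcal U(t,0)x$ satisfies
$$\sup_{t\ge0}\|u(t)-\Pi(t)T_{\bar A}(t)x\|\le C\|u(\omega)-u(0)\|.$$
If in addition $u$ is Lipschitz continuous on $[0,\infty)$ with constant $L$, then
$$\sup_{t\ge0}\|u(t)-T_{\bar A}(t)x\|\le CL\omega.$$
\end{theorem}

\begin{proof}
Apply Theorem \ref{T1} with $\varepsilon=\frac12$ to the period map $S=\mathcal U(\omega,0)$, and put
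$\bar A=\omega^{-1}A$. With $n=\lfloor t/\omega\rfloor$, (\ref{ev}) gives $u(n\omega)=S^nx$ and
$u(t)=\Pi(t)S^nx$. In particular, $u$ is $\omega$-periodic if and only if $Sx=x$. Moreover,
$$\|S^nx-T_{\bar A}(t)x\|\le C\|u(\omega)-u(0)\|.$$
The first estimate follows because $\Pi(t)$ is nonexpansive. For the second, use
$\|u(t)-u(n\omega)\|\le L\omega$ and $\|u(\omega)-u(0)\|\le L\omega$.
\end{proof}

The second estimate is an averaging theorem on the whole half-line, with an error of the order of the
period and with no assumption of exponential stability. We do not claim that $\bar A$ is the time
average of the original operators.

\vspace{.5cm}
\noindent{\bf Conclusion:} In Hilbert space, the iterates of any nonexpansive self-mapping of a closed
convex set follow one monotone flow on that set for all time, within an absolute multiple of the first
step. Three questions are left open: whether the generator can be chosen Lipschitz continuous when
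$K=H$; what the best dependence on $\varepsilon$ in Theorem \ref{T1} is; and whether a comparable
estimate holds for the scheme (\ref{riz}) with variable parameters.

\end{document}
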